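# Multiscale Support Vector Regression on Spheres Below the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask whether the multiscale support vector regression (SVR) method on the unit sphere removes noise or only tolerates it. The known error bounds stop at a multiple of the noise level $\delta$. We prove that for independent bounded noise the method, with its usual parameters, converges to the target. If the noise comes within $t$ of each of $\pm\delta$ with probability asymptotic to $\kappa t^a$, the $L_2$ error after $k$ levels has exact order $k^{-1/a}$ for every nondegenerate target. On equal-area point sets the rescaled error has an explicit limit distribution that does not depend on the target. For $a\le2$ the expected fraction of nonzero coefficients is asymptotic to an explicit multiple of $1/k$, so the method compresses the data without thresholding. The convergence is almost surely not uniform, and no other constant cut-off parameter is consistent.

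**Keywords:** multiscale, support vector regression, bounded noise, self-similar Markov process

## 1. Introduction

Spherical basis functions with compact support are a standard tool for fitting scattered measurements on the sphere. In the multiscale scheme of Floater and Iske (1996), each level fits the residual of the previous ones, using more points and a smaller support radius. Convergence for exact data was proved by Le Gia et al. (2010) on spheres and by Wendland (2010) on bounded domains.

For data with errors bounded by $\delta$, Xu et al. (2015) replaced interpolation by SVR with the Vapnik loss
$$|r|_\varepsilon=\max\{|r|-\varepsilon,0\}.$$
Zhong et al. (2019) developed this method on the sphere. With the cut-off $\varepsilon=\delta$ and no thresholding, their estimate after $k$ levels reads
$$\|f^*-f_k\|_{L_2}\le C\alpha^k+C\delta,\qquad \alpha<1 .$$
The term $C\delta$ cannot be removed for arbitrary errors. Their experiment, however, uses random noise, uniform on $[-\delta,\delta]$. Ferrari et al. (2010) also observed denoising in experiments with a related hierarchy of Gaussian kernels. Convergence is not obvious in this situation, since each basis function covers a bounded number of observations and the regularization is almost negligible. Laplace kernel interpolation, for comparison, is inconsistent for every bandwidth (Rakhlin and Zhai, 2019).

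A second issue is storage. Le Gia and Wendland (2014) and Zhong et al. (2019) discard small coefficients, while Avesani et al. (2026), Kempf (2026) and Lot and Rieger (2026) select centres adaptively. These analyses are deterministic. For SVR with one fixed kernel, Steinwart and Christmann (2008) bound the number of support vectors.

In this paper we determine the behaviour of multiscale SVR under random bounded noise. For uniform noise and equal-area point sets, our results give
$$\|f^*-f_k\|_{L_2}\sim \frac{C_1\delta}{k},\qquad 
\mathbb E\,(\text{fraction of nonzero coefficients})\sim\frac{C_2}{k}.$$
The constants are explicit, and depend only on the kernel and on the mean number of points in its support. To our knowledge, even convergence to the target was not known. Since $k$ is comparable to the logarithm of the sample size, the rate is much slower than that of statistically tuned estimators. Our lower bound shows that it is the true rate of this algorithm.

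The closest earlier result concerns a finite-dimensional problem. Rangan and Goyal (2001) estimate a vector under bounded noise by successive soft-thresholding steps, and Powell (2010) proved that the mean squared error after $N$ steps is $O(N^{-2})$ for uniform noise. We show that multiscale SVR eventually performs a damped step of this kind at almost every point. Our energy estimate adapts the Fejér monotonicity of projection methods to the scaled norms of Le Gia et al. (2010). The limit law comes from a theorem of Bertoin and Caballero (2002), and the use of two random points follows Bertoin (2003).

Section 2 collects facts about the kernels and the SVR step, and Section 3 states the algorithm. Convergence is proved in Section 4 and the exact asymptotics in Section 5. Section 6 treats other cut-off parameters, the uniform norm and an example.

## 2. Preliminaries

### 2.1 Scaled kernels on $\mathbb S^n$

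Let $\omega$ be the surface measure on $\mathbb S^n$ normalized to total mass one. The norm and inner product of $L_2(\omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. We put
$$B(y,r)=\{x\in\mathbb S^n:|x-y|<r\},\qquad \operatorname{osc}_r g(y)=\sup_{x\in B(y,r)}|g(x)-g(y)| .$$
Positive constants $c,C$ may depend on the fixed data of the problem, including the target. They do not depend on the level or on the realization of the noise.

Let $W$ be a Wendland function for $\mathbb R^{n+1}$ with $W(0)=1$. It is Lipschitz, nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$. For $0<\eta\le1$ define
$$\Phi_\eta(x,y)=w_\eta^{-1}W(|x-y|/\eta),\qquad w_\eta=\int W(|x-y|/\eta)\,d\omega(y)\asymp\eta^n .$$
Using $w_\eta$ in place of the customary $\eta^n$ only changes the regularization parameter by a bounded factor. Let $P_l$ be the Legendre polynomial of $\mathbb S^n$ with $P_l(1)=1$. By Le Gia et al. (2010), the Fourier symbol satisfies
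$$\hat\phi_\eta(l)=\int\Phi_\eta(x,y)P_l(x\cdot y)\,d\omega(y)\asymp(1+\eta l)^{-2\sigma}\tag{1}$$
uniformly in $\eta$ and $l$, where $\sigma\ge (n+1)/2\ge1$ is determined by $W$.

If $g_l$ is the component of $g$ of degree $l$, the native space norm is $\|g\|_\eta^2=\sum_l\|g_l\|^2/\hat\phi_\eta(l)$. Since $\hat\phi_\eta\le1$, we can define a seminorm by
$$[g]_\eta^2=\|g\|_\eta^2-\|g\|^2 .$$

**Lemma 1** *There is $C_0>1$, depending only on $n$ and $W$, such that $[g]_{\eta'}\le C_0(\eta'/\eta)[g]_\eta$ for $\eta'\le\eta$. Moreover, $\hat\phi_{\eta'}\ge\hat\phi_\eta$ for $\eta'\le\eta/C_0$.*

**Proof** As $\sigma\ge1$, both claims follow from
$$1/\hat\phi_\eta(l)-1\asymp(\eta l)^2+(\eta l)^{2\sigma}.\tag{2}$$
Choose $L\ge2$ so that $\hat\phi_\eta(l)\le1/2$ whenever $\eta l\ge L$. In that range (2) follows from (1).

The classical expansion $P_l(\cos\theta)=\sum_{i=0}^l p_i\cos i\theta$ has $p_i\ge0$, $\sum p_i=1$ and $\sum i^2p_i=P_l'(1)=l(l+n-1)/n$. Hence $0\le1-P_l(\cos\theta)\le Cl^2\theta^2$, and $1-P_l(\cos\theta)\ge cl^2\theta^2$ if $l\theta\le1$. For $\eta l\le L$ we integrate these bounds against $\Phi_\eta$, using only $\theta\le\eta/L$ for the lower one. This gives $1-\hat\phi_\eta(l)\asymp(\eta l)^2$, and (2) follows. ∎

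### 2.2 The SVR step

Let $X\subset\mathbb S^n$ consist of $M$ points with mutual distances at least $c\eta$. The eigenvalues of $K=(W(|x-x'|/\eta))_{x,x'\in X}$ lie between two positive constants. The lower bound is Theorem 12.3 of Wendland (2005), applied to $X/\eta$. The upper bound holds because each row has boundedly many nonzero entries. Thus $s=\sum_xb_xW(|\cdot-x|/\eta)$ satisfies
$$\langle s,g\rangle_\eta=w_\eta\sum_xb_xg(x),\qquad \|s\|_\eta^2\asymp\eta^n\sum_xb_x^2\asymp\eta^n\sum_xs(x)^2.\tag{3}$$

Given data $r_x$, the unique minimizer of
$$\frac1M\sum_{x\in X}|r_x-s(x)|_\varepsilon+\gamma\|s\|_\eta^2\tag{4}$$
has this form, and $2\gamma Mw_\eta b_x$ is a subgradient of $|\cdot|_\varepsilon$ at $r_x-s(x)$. In particular,
$$b_x\ne0\ \Rightarrow\ \operatorname{sgn}(b_x)(r_x-s(x))\ge\varepsilon,\qquad
|r_x-s(x)|>\varepsilon\ \Rightarrow\ |b_x|=\frac1{2\gamma Mw_\eta}.\tag{5}$$

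## 3. Multiscale SVR method with random noise

Let $X_1,X_2,\dots$ be sets of $M_1,M_2,\dots$ sites, with scales $\eta_1,\eta_2,\dots$. We replace the subscript $\eta_j$ by $j$ and write $W_{j,x}=W(|\cdot-x|/\eta_j)$. At level $j$ we observe $f^*(x)+\xi_{j,x}$ for $x\in X_j$, where $|\xi_{j,x}|\le\delta$.

**Algorithm 1** (Zhong et al., 2019, with zero thresholds). Set $f_0=0$. For $j=1,2,\dots$:

1. Form the residuals $r_x=f^*(x)+\xi_{j,x}-f_{j-1}(x)$ for $x\in X_j$.
2. Let $s_j=\sum_xb_{j,x}W_{j,x}$ minimize (4) with parameters $\eta_j,\varepsilon_j,\gamma_j$.
3. Set $f_j=f_{j-1}+s_j$.

The error is $e_j=f^*-f_j$, and $\mathcal F_j$ is the $\sigma$-field generated by the noise of the first $j$ levels. The distances from the noise to the ends of its range are
$$\zeta^\pm_{j,x}=\delta\mp\xi_{j,x},\qquad \zeta_{j,x}=\delta-|\xi_{j,x}| .$$

## 4. Multiscale analysis: convergence

We work under the following conditions.

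**Assumption 2**

- **A1** The mesh norm $h_j$ and the separation distance of $X_j$ are comparable to $\eta_j\le1$, and $c\eta_j\le\eta_{j+1}\le\mu\eta_j$ with $\mu<1$.
- **A2** $\hat\phi_j(l)\le\hat\phi_{j+1}(l)$ for all $j$ and $l$.
- **A3** All the $\xi_{j,x}$ are independent copies of a variable $\xi\in[-\delta,\delta]$. For some $a,\kappa>0$ and both signs, $\mathbb P(\delta\mp\xi\le t)\sim\kappa t^a$ as $t\downarrow0$.
- **A4** $\varepsilon_j=\delta$ and $0<\gamma_j\le Ch_j^n$.
- **A5** $f^*$ is a bounded Borel function, and for some $\beta>0$ we have $\|\operatorname{osc}_rf^*\|\le Cr^\beta$ for all $r>0$.

By Lemma 1, A2 holds whenever $\mu\le1/C_0$. The deterministic theory also needs a small $\mu$. It needs a large overlap $\eta_j/h_j$ as well, which we do not.

A3 covers disjoint subsets of a single data set, and it does not require the noise to have mean zero. A4 contains the parameter choice of Zhong et al. (2019). A5 admits all Hölder functions, hence all of $H^s(\mathbb S^n)$ with $s>n/2$, and also indicators of caps.

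Fix $R\ge2$ with $R\eta_j>h_j$ for all $j$, and define
$$O_j=\operatorname{osc}_{R\eta_j}e_{j-1},\qquad A_j(y)=\sum_{x\in X_j\cap B(y,(R+1)\eta_j)}|b_{j,x}|,\qquad S_j=\sum_{i=1}^j\mu^{j-i}\|s_i\|_i^2 .$$

**Lemma 3** *Under Assumption 2, $|s_j|\le A_j(y)$ on $B(y,R\eta_j)$, and*
$$\|A_j\|^2\le C\|s_j\|_j^2,\qquad \|O_j\|^2\le C(\eta_j^{2\beta}+S_{j-1}),\qquad [f_j]_j^2\le CS_j .$$

**Proof** The first two claims follow from $0\le W\le1$, the separation of the sites, and (3). Since $W$ is Lipschitz,
$$|s_i(x)-s_i(y)|\le C\eta_i^{-1}|x-y|\,A_i(y)\qquad\text{for }|x-y|<R\eta_i.\tag{6}$$
Therefore $O_j\le\operatorname{osc}_{R\eta_j}f^*+C\sum_{i<j}\mu^{j-i}A_i$. Lemma 1 gives $[f_j]_j\le C_0\sum_{i\le j}\mu^{j-i}\|s_i\|_i$. The Cauchy–Schwarz inequality completes both estimates. ∎

Our main tool is the energy
$$\mathcal E_j=\|e_j\|^2+[f_j]_j^2+\tfrac14S_j,\qquad \mathcal E_0=\|f^*\|^2 .$$

**Lemma 4** *Under Assumption 2, for every realization of the noise,*
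$$\mathcal E_j\le\mathcal E_{j-1}-\tfrac14\|s_j\|_j^2-\tfrac{1-\mu}4S_{j-1}+C\eta_j^{2\beta}.\tag{7}$$
*Moreover, there is a deterministic $j_0$ such that for $j\ge j_0$ and $x\in X_j$,*
$$|e_j(x)+\xi_{j,x}|\le\delta,\qquad b_{j,x}\ne0\ \Rightarrow\ e_j(x)+\xi_{j,x}=\delta\operatorname{sgn}b_{j,x}.\tag{8}$$

**Proof** Put $\bar f(x)=\int\Phi_j(x,y)f^*(y)\,d\omega(y)$. Expanding the squares and using (3),
$$\begin{aligned}
\|e_j\|^2+[f_j]_j^2-\|e_{j-1}\|^2-[f_{j-1}]_j^2
&=-2(f^*,s_j)+2\langle f_j,s_j\rangle_j-\|s_j\|_j^2\\
&=-\|s_j\|_j^2-2w_j\sum_xb_{j,x}e_j(x)+2w_j\sum_xb_{j,x}(f^*-\bar f)(x).
\end{aligned}$$
Since $|\xi_{j,x}|\le\delta=\varepsilon_j$, the first implication in (5) gives $b_{j,x}e_j(x)\ge0$. By Jensen's inequality and A5,
$$w_j\sum_x(f^*-\bar f)(x)^2\le\int\sum_xW_{j,x}\,(\operatorname{osc}_{\eta_j}f^*)^2\,d\omega\le C\eta_j^{2\beta}.$$
By (3), the right-hand side of the expansion is therefore at most $-\frac12\|s_j\|_j^2+C\eta_j^{2\beta}$. Now (7) follows from $S_j=\mu S_{j-1}+\|s_j\|_j^2$ and from A2, which gives $[f_{j-1}]_j\le[f_{j-1}]_{j-1}$.

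Summing (7) gives $\|s_j\|_j\le C$, so $|b_{j,x}|\le C\eta_j^{-n/2}$. On the other hand, $1/(2\gamma_jM_jw_j)\ge c\eta_j^{-n}$. Hence (5) implies (8) for all large $j$. ∎

Let $G(u)=u^2\min\{1,|u|^a\}$ and
$$D_j=\mathbb E\Big[S_j+\int G(e_j)\,d\omega\Big].$$

**Theorem 5** *Under Assumption 2,*
$$\mathbb E\|f^*-f_k\|^2\le Ck^{-2/a},\qquad \sum_{j\ge k}D_j\le Ck^{-2/a}.$$

**Proof** Let $j\ge j_0$, $x\in X_j$ and $u=e_{j-1}(x)$. By (8), $|s_j(x)|\ge|u+\xi_{j,x}|-\delta$. By A3, given $\mathcal F_{j-1}$, the last quantity is at least $|u|/2$ with probability at least $c\min\{1,|u|^a\}$. Hence
$$\mathbb E[s_j(x)^2\mid\mathcal F_{j-1}]\ge cG(e_{j-1}(x)).$$
If $x$ is the site nearest to $y$, then $G(e_{j-1}(y))\le CG(e_{j-1}(x))+4O_j(y)^2$. Integrating in $y$, and using (3) and Lemma 3, we find
$$D_{j-1}\le C\,\mathbb E\big[\|s_j\|_j^2+S_{j-1}\big]+C\eta_j^{2\beta}.$$
Together with (7) this gives
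$$\mathbb E\mathcal E_j\le\mathbb E\mathcal E_{j-1}-cD_{j-1}+C\eta_j^{2\beta}.\tag{9}$$

For $0<t\le1$ we have $u^2\le t^2+t^{-a}G(u)$, so Lemma 3 yields $\mathbb E\mathcal E_{j-1}\le t^2+Ct^{-a}D_{j-1}$. Take $t^a=L/j$ with a sufficiently large constant $L$. Then, for large $j$,
$$\mathbb E\mathcal E_j\le\Big(1-\frac{2+2/a}{j}\Big)\mathbb E\mathcal E_{j-1}+Cj^{-1-2/a}.$$
Induction gives $\mathbb E\mathcal E_k\le Ck^{-2/a}$. Summing (9) gives the second estimate. ∎

From now on $Y$ is a random point with law $\omega$, independent of the noise. Theorem 5 and Lemma 3 imply
$$\sum_{j>k}\mathbb E\big[O_j(Y)^2+A_j(Y)^2\big]\le Ck^{-2/a}.\tag{10}$$
Let $N_j(y)=X_j\cap B(y,\eta_j)$ and $\operatorname{soft}(r)=\operatorname{sgn}(r)|r|_\delta$, and put
$$d=\min\{1,a/2\},\qquad t_j=j^{-(1-d/4)/a}.$$
We call $x\in X_j$ *marked* if $\zeta_{j,x}\le t_j$. The next lemma shows that, near $Y$, the quadratic programme eventually reduces to a scalar operation.

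**Lemma 6** *Under Assumption 2, almost surely the following holds for all large $j$. We have $|e_{j-1}(Y)|\le t_j$, the set $N_j(Y)$ contains at most one marked site, and*
$$e_j(Y)=e_{j-1}(Y)-\sum_{x\in N_j(Y)\ \mathrm{marked}}W_{j,x}(Y)\operatorname{soft}\big(e_{j-1}(x)+\xi_{j,x}\big).\tag{11}$$
*In particular, almost surely $f_k\to f^*$ almost everywhere.*

**Proof** Let $r_j=j^{-(1-d/8)/a}=o(t_j)$. By the Borel–Cantelli lemma, almost surely the following hold for all large $j$ and $i$:

1. $B(Y,2\eta_j)$ contains at most one marked site of $X_j$.
2. $O_j(Y)+A_j(Y)\le r_j$.
3. $|e_{2^i}(Y)|\le r_{2^i}$.

Indeed, the first fails with probability at most $Ct_j^{2a}\le Cj^{-3/2}$. By (10) and Chebyshev's inequality, the second fails for some $j\in(2^i,2^{i+1}]$ with probability at most $C2^{-id/(4a)}$. By Theorem 5, the same bound applies to the third.

Let $i$ be large and $2^i<j\le2^{i+1}$. Assume inductively that $|e_{j-1}(Y)|\le r_{2^i}$. On $B(Y,2\eta_j)$ both $|e_{j-1}|$ and $|e_j|$ are then at most $2r_{2^i}\le t_j$. By (8), the unmarked sites in this cap have zero coefficients.

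If $N_j(Y)$ has no marked site, then $e_j(Y)=e_{j-1}(Y)$. If $x\in N_j(Y)$ is marked, all other sites in $B(x,\eta_j)$ are unmarked, so $s_j(x)=b_{j,x}$. Then (8) gives $b_{j,x}=\operatorname{soft}(e_{j-1}(x)+\xi_{j,x})$, which proves (11).

This coefficient lies between $0$ and $e_{j-1}(x)$. Hence, for some $\theta\in[0,1]$,
$$e_j(Y)=(1-\theta)e_{j-1}(Y)+\theta\big(e_{j-1}(Y)-e_{j-1}(x)\big).$$
Thus $|e_j(Y)|\le\max\{|e_{j-1}(Y)|,O_j(Y)\}\le r_{2^i}$, which closes the induction. ∎

## 5. Multiscale analysis: exact asymptotics

If $f^*=0$, then $f_k=0$ for all $k$, so a lower bound needs a nondegeneracy condition. An exact constant also needs a limiting density of sites.

**Assumption 7**

- **B1** For every $k$, almost surely $e_k\ne0$ almost everywhere.
- **B2** $X_j$ has one point in each cell of a partition of $\mathbb S^n$ into $M_j$ cells of equal area and diameter $O(\eta_j)$. Moreover, $M_j\eta_j^n/|\mathbb S^n|\to\rho\in(0,\infty)$, where $|\mathbb S^n|$ is the surface area.

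Under B2 we take $R$ so large that $R\eta_j$ exceeds the cell diameters.

**Remark 8** B1 holds if $f^*$ is piecewise real analytic and algebraic on no piece, because $f_k$ is piecewise algebraic.

It also holds if $f^*\neq0$ almost everywhere, $\xi$ has no atoms, and the constant in A4 is so small that $j_0=1$. Indeed, prescribe the signs (positive, negative or zero) of all coefficients up to level $k$. Then (8) makes $f_k(y)$ a linear form in the numbers $f^*(x)+\xi_{j,x}-\delta\operatorname{sgn}b_{j,x}$. Each of these finitely many forms either vanishes identically or has a law without atoms.

### 5.1 Reduction to a scalar recursion

For $u,z>0$ and $\theta\in[0,1]$, let
$$T_{\theta,z}(u)=(1-\theta)u+\theta\min\{u,z\}.$$
This map is nondecreasing and $T_{\theta,z}(u)/u$ is nonincreasing. Consequently,
$$\min\{u,z\}\le T_{\theta,z}(u)\le u,\qquad \Big|\log\frac{T_{\theta,z}(u)}{T_{\theta,z}(u')}\Big|\le\Big|\log\frac u{u'}\Big| .\tag{12}$$

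For a point $y$, let $H_j^\pm$ be the composition, in any fixed order, of the maps with $\theta=W_{j,x}(y)$ and $z=\zeta_{j,x}^\pm$, for $x\in N_j(y)$. Put
$$H_{i,k}^\pm=H_k^\pm\circ\dots\circ H_{i+1}^\pm .$$
These maps involve only the noise near $y$, and they do not involve the target.

**Lemma 9** *Let Assumption 2 and B1 hold. Take $y=Y$ and $\varsigma_i=\operatorname{sgn}e_i(Y)$. Then, almost surely,*
$$\lim_{i\to\infty}\ \sup_{k>i}\ \left|\log\frac{|e_k(Y)|}{H_{i,k}^{\varsigma_i}(|e_i(Y)|)}\right|=0 .$$

**Proof** Define
$$\Delta_j=\sum_{x\in N_j(Y)\ \mathrm{marked}}\min\{1,2O_j(Y)/\zeta_{j,x}\}.$$
The function $O_j$ is $\mathcal F_{j-1}$-measurable. Since $d<a$, A3 gives $\mathbb E[\zeta_{j,x}^{-d};\zeta_{j,x}\le t]\le Ct^{a-d}$. Using $\min\{1,v\}\le v^d$, Jensen's inequality and (10), we obtain
$$\sum_{k<j\le2k}\mathbb E\Delta_j\le Ct_k^{a-d}\sum_{k<j\le2k}\mathbb E\,O_j(Y)^d\le Ct_k^{a-d}\,k\,(k^{-1-2/a})^{d/2}\le Ck^{-d/4}.$$
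Summing over dyadic $k$ shows that $\sum_j\Delta_j<\infty$ almost surely.

Let $j$ be so large that Lemma 6 applies and $\Delta_j\le1/2$. Write $u=|e_{j-1}(Y)|$ and $\varsigma=\varsigma_{j-1}$. We claim that
$$|\varsigma e_j(Y)-H_j^\varsigma(u)|\le\Delta_jH_j^\varsigma(u).\tag{13}$$
Since $u\le t_j$, unmarked sites have no effect on $H_j^\varsigma(u)$. So (13) is trivial if $N_j(Y)$ has no marked site. If $x$ is the marked site, then
$$H_j^\varsigma(u)=u-\varsigma W_{j,x}(Y)\operatorname{soft}\big(e_{j-1}(Y)+\xi_{j,x}\big).$$
Compare this with (11). The left side of (13) is at most $O_j(Y)=\Delta_j\zeta_{j,x}/2$, and it vanishes unless $\zeta_{j,x}<u+O_j(Y)$. In the latter case $u\ge\zeta_{j,x}/2$, so $H_j^\varsigma(u)\ge\zeta_{j,x}/2$ by (12). This proves (13).

It follows that the signs $\varsigma_j$ are eventually constant, and that $|\log|e_j(Y)|-\log H_j^\varsigma(u)|\le2\Delta_j$. By (12), later steps do not amplify these errors. For large $i$ the supremum is therefore at most $2\sum_{j>i}\Delta_j$. ∎

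**Theorem 10** *Under Assumption 2 and B1, the random variables $\log(k^{1/a}|e_k(Y)|)$ form a tight sequence, and*
$$\mathbb E\|f^*-f_k\|^2\asymp k^{-2/a}.$$

**Proof** Theorem 5 gives the upper bounds. By Lemma 9 and (12), there is a random $c_*>0$ such that, for all $k$,
$$|e_k(Y)|\ge c_*\min\big(\{1\}\cup\{\zeta_{j,x}:j\le k,\ x\in N_j(Y)\}\big).$$
The minimum involves at most $Ck$ sites. For $r<1$ it is therefore below $rk^{-1/a}$ with probability at most $Cr^a$. This proves tightness, and with it the lower bound. ∎

### 5.2 The limit distribution

Let $\Lambda$ be the image of the measure $\rho\,dv$ on the unit ball of $\mathbb R^n$ under the map $v\mapsto W(|v|)$. Define
$$\Psi(p)=\int\!\!\int_0^1\big[1-(1-\theta+\theta r)^p\big]\,ar^{a-1}\,dr\,\Lambda(d\theta),\qquad m=\Psi'(0).\tag{14}$$
This is the Laplace exponent of a non-arithmetic compound Poisson subordinator $\Sigma$. Its mean $m$ is finite because $1-\theta+\theta r\ge r$.

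Consider a Poisson process of points $(t,z,\theta)$, with $t,z>0$ and intensity $dt\,az^{a-1}dz\,\Lambda(d\theta)$. Let $U^u(t)$ start at $u$ and undergo the map $T_{\theta,z}$ at each of these points. From a state $v$ it jumps to $v(1-\theta+\theta r)$, $0<r<1$, at rate $v^a\,ar^{a-1}dr\,\Lambda(d\theta)$. Thus $1/U^u$ is the increasing $1/a$-self-similar Markov process that Lamperti's transformation associates with $\Sigma$. The following known result applies to every such process whose subordinator is non-arithmetic with finite mean.

**Lemma 11** (see Bertoin and Caballero, 2002) *As $u\to\infty$, $U^u(1)$ converges in law to the positive random variable $Z$ given by*
$$\mathbb Eg(Z)=\frac1{am}\mathbb E\big[I^{-1}g(I^{1/a})\big],\qquad I=\int_0^\infty e^{-a\Sigma_t}\,dt .$$

The moments of $I$ (Bertoin and Yor, 2005, Theorem 2) give
$$\mathbb EZ^{ra}=\frac{(r-1)!}{am\,\Psi(a)\Psi(2a)\cdots\Psi((r-1)a)},\qquad r=1,2,\dots\tag{15}$$
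We write $\kappa_k=(\kappa k)^{1/a}$.

**Lemma 12** *Let Assumption 2 and B2 hold. For almost every $y$, for both signs, and for all $u>0$ and $0<\lambda<1$,*
$$\kappa_kH^\pm_{\lfloor\lambda k\rfloor,k}(u/\kappa_k)\to U^u(1-\lambda)\quad\text{in law}.$$

**Proof** Let $g$ be Lipschitz with compact support in $[0,\infty)$, and put $Q_j(y)=\sum_{x\in X_j}g(|x-y|/\eta_j)$. The $Q_j$ are uniformly bounded and $\operatorname{Lip}Q_j\le C/\eta_j$. By B2, $\int Q_j\,d\omega\to\rho\int_{\mathbb R^n}g(|v|)\,dv$.

For Lipschitz $\varphi$, the equal-area partition gives $M_j^{-1}\sum_x\varphi(x)=\int\varphi\,d\omega+O(\eta_j\operatorname{Lip}\varphi)$. Replacing $\varphi$ by $\varphi(x)$ on the support of each summand of $Q_j$, we get
$$\int Q_j\varphi\,d\omega=\int Q_j\,d\omega\int\varphi\,d\omega+O(\eta_j\operatorname{Lip}\varphi).$$
Taking $\varphi=Q_i$ shows that the covariance of $Q_i$ and $Q_j$ under $\omega$ is $O(\mu^{|j-i|})$. Hence $k^{-1}\sum_{j\le k}Q_j$ has variance $O(1/k)$. It converges almost everywhere along the squares, and by boundedness along all $k$. Using a countable dense family of functions $g$, we conclude that for almost every $y$,
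$$\frac1k\sum_{j\le k}\sum_{x\in N_j(y)}\varphi(W_{j,x}(y))\to\int\varphi\,d\Lambda\qquad\text{for all }\varphi\in C[0,1].\tag{16}$$

Fix such a $y$ and consider the independent points
$$\big(j/k,\ \kappa_k\zeta^\pm_{j,x},\ W_{j,x}(y)\big),\qquad \lambda k<j\le k,\quad x\in N_j(y).$$
By A3, $\mathbb P(\kappa_k\zeta_{j,x}^\pm\le z)\sim z^a/k$. By (16) and the Poisson limit theorem for null arrays (Kallenberg, 2002, Chapter 16), the points with $z\le u$ converge to the Poisson process above, restricted to $(\lambda,1]\times[0,u]\times[0,1]$.

Points with $z>u$ have no effect, and $\kappa_kT_{\theta,z}(v)=T_{\theta,\kappa_kz}(\kappa_kv)$. The limiting configuration is almost surely finite with distinct times, and the composition of the maps is continuous at such a configuration. The continuous mapping theorem finishes the proof. ∎

We can now state the main result.

**Theorem 13** *Let Assumptions 2 and 7 hold.*

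*(a) For every bounded continuous function $g$ on $[0,\infty)$,*
$$\int g\big((\kappa k)^{1/a}|f^*-f_k|\big)\,d\omega\to\mathbb Eg(Z)\quad\text{in probability}.$$

*(b) For $0<p\le2$,*
$$(\kappa k)^{p/a}\int|f^*-f_k|^p\,d\omega\to\mathbb EZ^p\quad\text{in }L_1(\mathbb P).$$

**Proof** (a) It suffices to treat nondecreasing $g:(0,\infty)\to[0,1]$ with $g\circ\exp$ Lipschitz, since countably many such functions determine weak convergence. Put $\Gamma_k=g(\kappa_k|e_k|)$, and let $Y_1,Y_2$ be independent copies of $Y$, independent of the noise. The first two moments of $\int\Gamma_k\,d\omega$ are $\mathbb E\prod_{r\le\ell}\Gamma_k(Y_r)$ for $\ell=1,2$. We show that they tend to $(\mathbb Eg(Z))^\ell$.

Let $\chi>0$. By Theorem 10 there is $L$ such that, for each $i$, we have $L^{-1}\le\kappa_i|e_i(Y)|\le L$ with probability at least $1-\chi$. For $0<\lambda<1$ put
$$i=\lfloor\lambda k\rfloor,\qquad u_\pm=(2L)^{\pm1}\lambda^{-1/a}.$$
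We use Lemma 9 and the monotonicity of $H^\pm_{i,k}$. For large $k$, outside an event of probability at most $2\chi$,
$$g\big(\kappa_kH_{i,k}^{\varsigma_i}(u_-/\kappa_k)\big)-\chi\le\Gamma_k(Y)\le g\big(\kappa_kH_{i,k}^{\varsigma_i}(u_+/\kappa_k)\big)+\chi .$$

Apply this at $Y_1$ and $Y_2$, and condition on these points and on $\mathcal F_i$. The two signs are then fixed. Once $2\eta_i\le|Y_1-Y_2|$, the two maps use disjoint sets of noise variables, all independent of $\mathcal F_i$. By Lemma 12 and dominated convergence, every limit point of the $\ell$-th moment lies between
$$\big(\mathbb Eg(U^{u_-}(1-\lambda))\big)^\ell-C\chi\qquad\text{and}\qquad\big(\mathbb Eg(U^{u_+}(1-\lambda))\big)^\ell+C\chi .$$
By scaling, $U^u(t)$ has the law of $t^{-1/a}U^{ut^{1/a}}(1)$. Let $\lambda\to0$ and apply Lemma 11, then let $\chi\to0$. This proves (a).

(b) Fix $0<\lambda<1$. By Theorem 5, for large $k$ there is $j=j(k)\in[\lambda k,k]$ with $D_j\le C_\lambda k^{-1-2/a}$. For this $j$, Lemma 3 gives $\mathbb E\mathcal E_j=\mathbb E\|e_j\|^2+o(k^{-2/a})$. For $L>0$ and $k\ge L^a$ we also have
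$$\mathbb E\big[e_j(Y)^2;\ |e_j(Y)|>Lk^{-1/a}\big]\le kL^{-a}D_j\le C_\lambda L^{-a}k^{-2/a}.$$
With (a), this shows that $\kappa_j^2\,\mathbb E\mathcal E_j\to\mathbb EZ^2$. By (7), $\mathbb E\mathcal E_k\le\mathbb E\mathcal E_j+C\eta_j^{2\beta}$, and so
$$\limsup_{k\to\infty}\kappa_k^2\,\mathbb E\mathcal E_k\le\lambda^{-2/a}\,\mathbb EZ^2 .$$
On the other hand, (a) and Fatou's lemma give $\liminf\kappa_k^2\,\mathbb E\|e_k\|^2\ge\mathbb EZ^2$. Letting $\lambda\to1$, we obtain
$$\kappa_k^2\,\mathbb E\|e_k\|^2\to\mathbb EZ^2,\qquad \mathbb ES_k=o(k^{-2/a}).\tag{17}$$
The variables $\kappa_k^2e_k(Y)^2$ converge in law to $Z^2$ and their means converge to $\mathbb EZ^2$, so they are uniformly integrable. Now (b) follows from (a) by truncation. ∎

### 5.3 Data compression

**Theorem 14** *Let Assumptions 2 and 7 hold with $a\le2$. Then*
$$\frac1{M_k}\,\mathbb E\,\#\{x\in X_k:b_{k,x}\ne0\}\sim\frac1{amk}.$$

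**Proof** Let $k\ge j_0$. The conditions (8) say that $s_k$ has minimal norm subject to the constraints
$$|e_{k-1}(x)+\xi_{k,x}-s(x)|\le\delta,\qquad x\in X_k .$$
Let $s^{(x)}$ solve the same problem with the constraint at $x$ removed. It does not depend on $\xi_{k,x}$. Moreover, $b_{k,x}\ne0$ exactly when $s^{(x)}$ violates the removed constraint. With $\pi(u)=\mathbb P(|u+\xi|>\delta)$, this gives
$$\mathbb P(b_{k,x}\ne0)=\mathbb E\,\pi\big(e_{k-1}(x)-s^{(x)}(x)\big).\tag{18}$$

Write $v=s_k-s^{(x)}=\sum_{x'}c_{x'}W_{k,x'}$, so that $c_x=b_{k,x}$. The optimality conditions of the two problems give $c_{x'}v(x')\le0$ for $x'\ne x$. Since the matrix $K$ of Section 2.2 is positive definite with unit diagonal,
$$v(x)^2\le c^TKc=\sum_{x'}c_{x'}v(x')\le b_{k,x}v(x).$$
Hence $|s^{(x)}(x)|\le|s_k(x)|+|b_{k,x}|$.

Now let $x$ be the site in the cell containing $Y$. By B2 it is uniformly distributed on $X_k$. By (18), the expected fraction of nonzero coefficients equals $\mathbb E\pi(\tilde e_k)$, where $\tilde e_k=e_{k-1}(x)-s^{(x)}(x)$. We have
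$$|\tilde e_k-e_{k-1}(Y)|\le O_k(Y)+2A_k(Y).$$
By Lemma 3 and (17), the right side has second moment $o(k^{-2/a})$. Thus $\kappa_k|\tilde e_k|\to Z$ in law, with uniformly integrable squares.

By A3, $\pi(u)\le C|u|^a$, and $\pi(u)\sim\kappa|u|^a$ as $u\to0$. Since $a\le2$, we conclude from (15) that $k\,\mathbb E\pi(\tilde e_k)\to\mathbb EZ^a=1/(am)$. ∎

**Remark 15** The total number of observations $N=M_1+\dots+M_k$ satisfies $\log N\asymp k$. Hence the error has order $(\log N)^{-1/a}$, however smooth the target is. For $a\le 2$, the expected number of nonzero coefficients in $f_k$ is asymptotic to $N/(amk)$. The constant $am$ does not depend on $f^*$, $\delta$, $\kappa$, $\mu$ or the $\gamma_j$.

## 6. Limitations and an example

### 6.1 Other cut-off parameters

**Proposition 16** *Let Assumption 2 hold, except that $\varepsilon_j=\varepsilon$ for a constant $\varepsilon\ne\delta$.*

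*(a) If $\varepsilon>\delta$, every target with $|f^*|\le\varepsilon-\delta$ gives $f_k=0$ for all $k$.*

*(b) If $0\le\varepsilon<\delta$, every target gives $\mathbb E\|e_{k-1}\|^2+\mathbb E\|e_k\|^2\ge c$ for all $k$.*

**Proof** In case (a), the choice $s=0$ makes (4) vanish at every level.

In case (b), each $x\in X_k$ satisfies $|e_{k-1}(x)+\xi_{k,x}|\ge(\delta+\varepsilon)/2$ with probability at least $c$. By (5), at such a site either $|s_k(x)|\ge(\delta-\varepsilon)/2$ or $|b_{k,x}|\ge c$. So $\mathbb E\|s_k\|_k^2\ge c$ by (3).

By (6), $|s_k(x)|\le|s_k(y)|+CtA_k(x)$ for $y\in B(x,t\eta_k)$ and $t\le1$. Squaring, averaging over these caps and summing over $x$ gives
$$\|s_k\|_k^2\le Ct^{-n}\|s_k\|^2+Ct^2\|s_k\|_k^2 .$$
A small fixed $t$ yields $\mathbb E\|s_k\|^2\ge c$. The claim follows because $s_k=e_{k-1}-e_k$. ∎

### 6.2 The uniform norm

**Proposition 17** *Under Assumption 2 and B1, almost surely $f_k$ does not converge uniformly to $f^*$.*

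**Proof** Choose $L$ so that every closed cap of radius $\eta_i$ contains two closed caps of radius $\eta_{i+L}\le\eta_i/2$ whose centres are at least $4\eta_{i+L}$ apart. Starting from the cap of radius $\eta_j$ about $Y$, with $j\ge j_0$, we obtain a binary tree of nested caps. The centres of the caps of radius $\eta_i$ are at least $4\eta_i$ apart.

Fix $t>0$. Call a cap of radius $\eta_i$ *clean* if $\zeta>t$ at all sites of levels $i,\dots,i+L-1$ that lie at distance less than $2\eta_i$ from its centre. Given $Y$, these events are independent, and by A1 each fails with probability at most $Ct^a$. Comparison with a Galton–Watson process shows that an infinite clean branch starts at the root with probability at least $1-\chi(t)$. Here $\chi(t)$ does not depend on $j$ and tends to $0$ with $t$.

Such a branch shrinks to a point $z$ with $\zeta_{i,x}>t$ for all $i\ge j$ and $x\in N_i(z)$. If $\sup|e_i|\le t$ for all $i\ge j$, then (8) makes the coefficients at these sites vanish. Hence $e_i(z)=e_{j-1}(z)$ for all $i\ge j$, and this value is nonzero when $O_j(Y)<|e_{j-1}(Y)|$.

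By (10) and Theorem 10, the last event has probability tending to one along a subsequence of levels $j$. Along that subsequence,
$$\mathbb P\big(\sup|e_k|\to0\ \text{ and }\ \sup|e_i|\le t\text{ for all }i\ge j\big)\le\chi(t)+o(1).$$
Let $j\to\infty$ and then $t\to0$. ∎

### 6.3 Uniform noise on $\mathbb S^2$

For noise uniform on $[-\delta,\delta]$ we have $a=1$ and $\kappa=1/(2\delta)$. Expanding the logarithm in $m=\Psi'(0)$, we obtain from (14) and (15)
$$\Psi(1)=\frac\rho2\int_{\mathbb R^n}W(|v|)\,dv,\qquad m=\sum_{r\ge1}\frac{\rho}{r(r+1)}\int_{\mathbb R^n}W(|v|)^r\,dv,\qquad \mathbb EZ^2=\frac1{m\Psi(1)} .$$

The noisy experiment of Zhong et al. (2019) uses $n=2$ and $W(r)=(1-r)_+^2$. Its target is a Franke function plus a multiple of the indicator of a cap, and it satisfies A5 with $\beta=1/2$. Let $\bar N=\pi\rho$ be the limiting mean number of sites in the support of a basis function. Since $\int_{\mathbb R^2}W(|v|)^r\,dv=\pi/((r+1)(2r+1))$,
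$$\Psi(1)=\frac{\bar N}{12},\qquad m=\bar N\sum_{r\ge1}\frac1{r(r+1)^2(2r+1)}=\bar Nm_0,\qquad m_0=4+\frac{\pi^2}6-8\log2 .$$
Under Assumptions 2 and 7, Theorems 13 and 14 therefore give
$$\frac{\bar Nk}{\delta}\,\|f^*-f_k\|\to\sqrt{48/m_0}\approx21.94\quad\text{in probability},$$
$$\frac{\bar Nk}{M_k}\,\mathbb E\,\#\{x:b_{k,x}\ne0\}\to 1/m_0\approx10.02 .$$
These limits hold for every sufficiently small refinement ratio $\mu$. We have not verified A2 for the ratio $\mu\approx1/2$ used in that experiment.
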